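# A sharp step-size threshold for the mean-square convergence of the generalized randomized multiple row-action method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized randomized multiple row-action (GRMR) method of Song, Bao, Xing and Li solves a consistent system $Ax\le b$ with a step size $\alpha>0$ and a parameter $\xi$ that combines two successive updates. For $\xi<0$, its known guarantee requires $|\xi|<2/\sqrt\kappa$, where $\kappa$ is a Hoffman condition number. We prove that, for $0<|\xi|<1$, the method converges in mean square for every consistent system, row partition and starting point if and only if $\alpha\le 2(1+\xi)^2/(1+\xi+2\xi^2)$, and that the convergence is then linear. For $-1<\xi<0$, a larger range is valid when all blocks have full row rank. For single-row blocks and $-1<\xi\le0$, every $\alpha<2(1+\xi)$ is allowed, and this threshold cannot be increased. In that case, for fixed parameters, the worst-case convergence factor is $1-\omega(2-\omega)/\kappa+O(\kappa^{-3/2})$ with $\omega=\alpha/(1+\xi)$. Hence, for single rows and $\alpha\le1$, the choice $\xi=\alpha-1$ is worst-case optimal to first order in $1/\kappa$.

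**Keywords:** linear feasibility; Kaczmarz method; multiple row-action method; momentum; convergence threshold

## 1. Introduction

We study the system of linear inequalities

$$Ax\le b,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has no zero row, $b\in\mathbb R^m$, and the solution set $S$ is nonempty.

Kaczmarz's method [1] solves linear equations by projecting onto one hyperplane at a time. Strohmer and Vershynin [2] proved a linear rate for random row selection. Leventhal and Lewis [3] extended it to (1.1) through Hoffman's error bound [4], and De Loera, Haddock and Needell [5] combined random and greedy selection. Morshed, Islam and Noor-E-Alam [6] then took an affine combination of two successive updates as the next iterate.

Song, Bao, Xing and Li [7] applied this idea to blocks of rows. Their randomized multiple row-action (RMR) method aggregates the violated rows of a random block into one inequality, in the manner of surrogate constraint methods [8]. If $x^k-g^k$ is the projection of $x^k$ onto the resulting half-space, their generalized method (GRMR) is

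$$z^k=x^k-\alpha g^k,\qquad x^{k+1}=(1-\xi)z^k+\xi z^{k-1}.\tag{1.2}$$

The case $\xi=0$ is RMR, and $\xi<0$ gives Nesterov-type momentum. For $0<\alpha<2$, Theorem 1 of [7] gives RMR the mean-square factor $h=1-\alpha(2-\alpha)/\kappa$, with $\kappa$ as in (2.1). Their Theorem 2 treats $0\le\xi\le1$. Their Theorem 3 bounds the expected distance for those negative $\xi$ that satisfy

$$(1+\xi)\sqrt h-\xi(1+\alpha\sqrt{\mu_2})<1,\tag{1.3}$$

where $\mu_2\in[1/\kappa,1]$ depends on the system. Condition (1.3) forces $|\xi|<(2-\alpha)/\sqrt\kappa$, so it excludes any fixed negative $\xi$ once the system is sufficiently ill conditioned. Neither GRMR bound improves on the RMR bound, and the best choice of $\xi$ is left open in [7].

The closest conditions that do not involve $\kappa$ come from deterministic inertial methods. In our notation, they read $\xi\le0$ and $\alpha<\alpha_*(\xi)$, where

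$$\alpha_*(\xi)=\frac{2(1+\xi)^2}{1+\xi+2\xi^2}.\tag{1.4}$$

For $\alpha=1$, this is the bound $|\xi|<1/3$ of Alvarez and Attouch [9]. The general condition appears for relaxed proximal iterations [10] and for Krasnoselskii–Mann iterations [11], where linear rates are obtained for quasi-contractions. An individual RMR step need not be such a contraction.

In the randomized setting, momentum has been analyzed for equations and quadratics [12, 13], and heavy-ball momentum for inequalities [14] and convex objectives [15]. Nesterov momentum can diverge on finite sums [16]. Other algorithms achieve acceleration, for equations [17] or through dual variables [18]. Our subject is the iteration (1.2) itself.

In this paper, we prove the following for $-1<\xi<1$.

- For every partition and $0<\alpha<\alpha_*(\xi)$, GRMR converges linearly in mean square, with an explicit factor. For $\xi<0$ and blocks of full row rank, the result extends beyond the inertial bound (1.4). For single rows it reaches $\alpha<2(1+\xi)$ (Theorem 1).
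- For $\xi\ne0$, linear convergence also holds at $\alpha=\alpha_*(\xi)$ (Theorem 2).
- For single rows and $\xi\le0$, the threshold $2(1+\xi)$ and the leading constant of our rate are both sharp (Theorem 3).
- For every $\alpha>\alpha_*(\xi)$, GRMR diverges in mean square on some consistent system with three blocks (Theorem 4).

For arbitrary partitions, our energy is of the type used in [9–11]. The auxiliary sequence and the telescoping of function values are adapted from [15, 19]. The divergent example prescribes an orbit first and then fits a problem to it, a strategy used for the heavy-ball method in [20].

Section 2 collects notation and basic estimates. Section 3 contains the convergence theorems, Section 4 gives the matching examples, and Section 5 concludes.

## 2. Preliminaries and notations

We write $\|\cdot\|$ for the Euclidean norm, $y^+$ for the componentwise positive part, $P_S$ for the projection onto $S$, and $d(x)=\|x-P_S(x)\|$. A partition $U=\{U_j\}_{j=1}^s$ of the rows gives blocks $A_j,b_j$ and probabilities $\pi_j=\|A_j\|_F^2/\|A\|_F^2$. Let $\Lambda_j$ and $\lambda_j\ge0$ be the largest and smallest eigenvalues of $A_jA_j^T$.

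**Lemma 1** (Hoffman [4])**.** *There is $L>0$ such that $d(x)\le L\|(Ax-b)^+\|$ for all $x\in\mathbb R^n$.*

Define

$$\kappa=L^2\|A\|_F^2\max_j\frac{\Lambda_j}{\|A_j\|_F^2},\qquad \delta_U=\max_j\frac{\Lambda_j-\lambda_j}{\Lambda_j+\lambda_j}\in[0,1].\tag{2.1}$$

Thus $\delta_U<1$ exactly when all blocks have full row rank. Also, $\delta_U=0$ for single rows, and more generally when the rows of each block are orthogonal and of equal length.

With $r_j(x)=(A_jx-b_j)^+$, the RMR direction of block $j$ is

$$g_j(x)=t_jA_j^Tr_j(x),\qquad t_j=\frac{\|r_j(x)\|^2}{\|A_j^Tr_j(x)\|^2},\tag{2.2}$$

and $g_j(x)=0$ if $r_j(x)=0$. It does not change when $(A_j,b_j)$ is multiplied by a positive number. The next estimates also underlie [7].

**Lemma 2.** *For all $x\in\mathbb R^n$ and $p\in S$,*

$$\langle g_j(x),x-p\rangle\ge\|g_j(x)\|^2,\qquad \|g_j(x)\|\le d(x),\qquad \sum_j\pi_j\|g_j(x)\|^2\ge\frac{d(x)^2}{\kappa}.$$

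*In particular, $\kappa\ge1$.*

*Proof.* Since $r_j\ge0$ and $A_jp\le b_j$, we have $\langle A_j^Tr_j,x-p\rangle\ge\|r_j\|^2$. Hence (2.2) is well defined. The first inequality follows from $\|g_j\|^2=t_j\|r_j\|^2$, and it gives the second with $p=P_S(x)$. The third follows from $t_j\ge1/\Lambda_j$ and Lemma 1. ∎

The number $\delta_U$ controls how far the mean direction is from the gradient of a convex function.

**Lemma 3.** *The convex differentiable function $f_U(x)=\sum_j\pi_j\|r_j(x)\|^2/(\Lambda_j+\lambda_j)$ satisfies*

$$f_U(x)\le\sum_j\pi_j\|g_j(x)\|^2,$$

*and, for every $v\in\mathbb R^n$,*

$$\sum_j\pi_j\langle g_j(x),v\rangle\ge\langle\nabla f_U(x),v\rangle-\delta_U\sum_j\pi_j\|g_j(x)\|\,\|v\|.$$

*Proof.* Put $\gamma_j=2/((\Lambda_j+\lambda_j)t_j)$ if $r_j\ne0$, and $\gamma_j=1$ otherwise. Since $1/t_j\in[\lambda_j,\Lambda_j]$, we have $|\gamma_j-1|\le\delta_U$. Both claims follow from $f_U=\frac12\sum_j\pi_j\gamma_j\|g_j\|^2$ and $\nabla f_U=\sum_j\pi_j\gamma_jg_j$. ∎

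## 3. The GRMR method and convergence analysis

We use the initialization $z^0=z^1$, as in the analysis of [7].

**Algorithm 1:** The GRMR method [7]

1. **Input** a partition $U$, a point $x^1$, and parameters $\alpha>0$ and $\xi$.
2. **For** $k=1,2,\ldots$
3. Draw $i_k$ independently of earlier draws, with $\Pr(i_k=j)=\pi_j$.
4. Set $g^k=g_{i_k}(x^k)$ and $z^k=x^k-\alpha g^k$. If $k=1$, set $z^0=z^1$.
5. Set $x^{k+1}=(1-\xi)z^k+\xi z^{k-1}$.
6. **End for**

Let $\mathbb E_k$ denote expectation given $i_1,\dots,i_k$. For $-1<\xi<1$, put

$$\theta=-\xi,\qquad \omega=\frac{\alpha}{1-\theta},\qquad \mu=\frac{\theta^2}{1-\theta},\qquad v^k=z^k-z^{k-1},\qquad u^k=\frac{z^k-\theta z^{k-1}}{1-\theta}.$$

Then, for $k\ge1$,

$$x^{k+1}=z^k+\theta v^k=u^k-\mu v^k,\qquad u^{k+1}=u^k-\omega g^{k+1},\qquad v^{k+1}=\theta v^k-\alpha g^{k+1}.\tag{3.1}$$

We treat two cases together.

- **Case I:** $-1<\xi<1$, with $\delta=1$ and $f=0$.
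- **Case II:** $-1<\xi\le0$, with $\delta=\delta_U$ and $f=f_U$.

In either case, define

$$q=\sqrt{1-(1-\delta^2)\theta^2},\qquad \Gamma=1+\frac{2\delta\theta^2}{q-\delta\theta},\qquad c=\omega(2-\Gamma\omega).\tag{3.2}$$

Note that $q\ge\delta$ and $q^2-\delta^2\theta^2=1-\theta^2>0$, so $\Gamma\ge1$. The condition $c>0$ means $\alpha<2(1+\xi)/\Gamma$. This bound equals $\alpha_*(\xi)$ at $\delta=1$ and $2(1+\xi)$ at $\delta=0$. For $\xi<0$, it is strictly decreasing in $\delta$.

The analysis uses the nonnegative constants and energies

$$a=\frac{\delta\mu}{(1-\theta)q},\qquad B=\frac{\omega\mu(q+\delta\theta)}{q},$$

$$\Phi_k(p)=\|u^k-p\|^2+a\|v^k\|^2,\qquad W_k=d(u^k)^2+a\|v^k\|^2+2Bf(z^{k-1}).$$

For $p\in S$, let $\sigma_k(p)=\langle g^k,x^k-p\rangle-\|g^k\|^2$, which is nonnegative by Lemma 2.

**Lemma 4.** *In both cases, for $k\ge1$,*

$$\mathbb E_kW_{k+1}\le W_k-c\,\mathbb E_k\|g^{k+1}\|^2.\tag{3.3}$$

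*In Case I, for every $p\in S$,*

$$\Phi_{k+1}(p)=\Phi_k(p)-c\|g^{k+1}\|^2-2\omega\sigma_{k+1}(p)-a(1-\theta^2)\|v^k+\omega g^{k+1}\|^2.\tag{3.4}$$

*Proof.* Write $g=g^{k+1}$ and $v=v^k$. Expanding the squares by (3.1), and using $B=\omega\mu+a\alpha\theta$, gives

$$\Phi_{k+1}(p)=\Phi_k(p)-2\omega\sigma_{k+1}(p)-\big(\omega(2-\omega)-a\alpha^2\big)\|g\|^2-a(1-\theta^2)\|v\|^2-2B\langle g,v\rangle.\tag{3.5}$$

Let $y=\alpha/(q-\delta\theta)$. From $1-\theta^2=(q-\delta\theta)(q+\delta\theta)$ and $\mu\alpha=\theta^2\omega$, we get

$$\delta B=a(1-\theta^2)y,\qquad a\alpha^2+a(1-\theta^2)y^2=(\Gamma-1)\omega^2.\tag{3.6}$$

In Case I we have $y=\omega$, and completing the square in (3.5) yields (3.4). Taking $p=P_S(u^k)$ then gives (3.3).

In Case II, the function $\varphi(t)=f(z^k+tv)$ is convex and $\theta\ge0$. Therefore

$$\langle\nabla f(x^{k+1}),v\rangle=\varphi'(\theta)\ge\varphi(0)-\varphi(-1)=f(z^k)-f(z^{k-1}).$$

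By Lemma 3 and the first identity in (3.6),

$$\begin{aligned}-2B\,\mathbb E_k\langle g,v\rangle&\le 2B\big(f(z^{k-1})-f(z^k)\big)+2\delta B\|v\|\,\mathbb E_k\|g\|\\&\le 2B\big(f(z^{k-1})-f(z^k)\big)+a(1-\theta^2)\big(\|v\|^2+y^2\mathbb E_k\|g\|^2\big).\end{aligned}$$

Insert this into the conditional expectation of (3.5) with $p=P_S(u^k)$. The second identity in (3.6) gives (3.3). ∎

Two further estimates will be needed. In Case I we have $\mu=|\theta|\sqrt a$, so (3.1) implies

$$d(x^{k+1})^2\le2W_k.\tag{3.7}$$

Also, $\alpha_*(\xi)\le16/7$, since this is equivalent to $(3\xi-1)^2\ge0$. All step sizes in Theorems 1 and 2 are therefore at most $16/7$. As $x^2=z^1$, Lemma 2 gives

$$d(x^2)^2\le d(x^1)^2-\alpha(2-\alpha)\|g^1\|^2\le2\,d(x^1)^2.\tag{3.8}$$

**Theorem 1.** *Let (1.1) be consistent, and let $-1<\xi<1$. Take $\delta=1$ or, if $\xi\le0$, take $\delta=\delta_U$. Define $\Gamma$ and $c$ by (3.2), and suppose that $0<\alpha<2(1+\xi)/\Gamma$. Then, for every $x^1$ and all $k\ge1$,*

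$$\mathbb E\,d(x^{k+1})^2\le\frac{40}{1-|\xi|}\,\rho^{k-1}d(x^1)^2,\qquad \rho=1-\frac{c}{(\sqrt\kappa+K)^2},\qquad K=\frac7{1-|\xi|}.$$

*Proof.* The hypothesis gives $\omega<2$ and $0<c\le1$. Let $G_k=\mathbb E\|g^{k+1}\|^2$, and define

$$Y_1=\mathbb E\,d(x^2)^2,\qquad Y_{k+1}=|\theta|Y_k+(1-|\theta|)G_k.$$

We first show that

$$\mathbb E\|v^k\|^2\le\frac{\alpha^2Y_k}{(1-|\theta|)^2},\qquad \mathbb Ef(z^{k-1})\le\frac{Y_k}{1-\theta^2}.\tag{3.9}$$

For $k=1$, these follow from $v^1=0$, $z^0=x^2$, and Lemmas 2 and 3. The first bound propagates because

$$\|v^{k+1}\|^2\le|\theta|\|v^k\|^2+\frac{\alpha^2}{1-|\theta|}\|g^{k+1}\|^2.$$

The second is trivial in Case I. In Case II, $z^k=(x^{k+1}+\theta z^{k-1})/(1+\theta)$ is a convex combination. Lemma 3 then gives

$$\mathbb Ef(z^k)\le\frac{G_k+\theta\,\mathbb Ef(z^{k-1})}{1+\theta}\le\frac{(1-\theta)G_k+\theta Y_k}{1-\theta^2}.$$

This proves (3.9).

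Since $q\ge\delta$ and $\omega<2$, we have $\mu\alpha\le2$ and $\sqrt a\,\alpha\le2$. In Case II, we also have $B\le2(1+\theta)/(1-\theta)$. Now use $d(u^k)\le d(x^{k+1})+\mu\|v^k\|$, Minkowski's inequality, Lemma 2 and (3.9). The result is

$$\sqrt{\mathbb EW_k}\le\sqrt{\kappa G_k}+(\mu+\sqrt a)\sqrt{\mathbb E\|v^k\|^2}+\sqrt{2B\,\mathbb Ef(z^{k-1})}\le\sqrt{\kappa G_k}+\frac{6\sqrt{Y_k}}{1-|\theta|}.$$

Put $\varepsilon=cK/(\sqrt\kappa+K)\le1$ and $V_k=\mathbb EW_k+\varepsilon Y_k/(1-|\theta|)$. The last estimate and the Cauchy–Schwarz inequality give

$$V_k\le\big(\sqrt{\kappa G_k}+K\sqrt{Y_k}\big)^2\le(\sqrt\kappa+K)(\sqrt\kappa\,G_k+KY_k).$$

Combining this with (3.3), we obtain

$$V_{k+1}\le V_k-(c-\varepsilon)G_k-\varepsilon Y_k=V_k-\frac{c\,(\sqrt\kappa\,G_k+KY_k)}{\sqrt\kappa+K}\le\rho V_k.$$

Moreover, $u^1=z^0=x^2$, $v^1=0$ and $f\le d^2$. Hence, by (3.8),

$$V_1\le\frac{10\,Y_1}{1-|\theta|}\le\frac{20\,d(x^1)^2}{1-|\theta|}.$$

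It remains to show that $\mathbb E\,d(x^{k+1})^2\le2\rho^{k-1}V_1$. In Case I, this follows from (3.7). In Case II, we use the convex combinations

$$z^k=(1-\theta)u^k+\theta z^{k-1},\qquad x^{k+1}=(1-\theta)u^k+\theta z^k.$$

Since $\rho\ge1-K^{-2}\ge(1+\theta)/2$, we have $1-\theta+2\theta/\rho\le2$. The function $d^2$ is convex, so induction on the first relation, starting from $z^1=u^1$, gives $\mathbb E\,d(z^k)^2\le2\rho^{k-1}V_1$. The second relation gives the same bound for $x^{k+1}$. ∎

**Remark 1.** For fixed parameters, $\rho=1-c/\kappa+O(\kappa^{-3/2})$. At $\alpha=1$, Theorem 1 permits $-1/3<\xi<0$ for all partitions and $-1/2<\xi<0$ for single rows, whereas (1.3) requires $|\xi|<1/\sqrt\kappa$.

For $0<\xi<1$, the factor in [7, Theorem 2] is $1-\omega(2-\alpha)/\kappa+O(\kappa^{-2})$. Our constant $c=\omega(2-2\alpha/\alpha_*(\xi))$ is strictly larger, because $\alpha_*(\xi)>2$ there. This comparison concerns large $\kappa$. For small $\kappa$, or for $\xi=0$, the term $K$ can make the bounds of [7] preferable.

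The constant $c$ vanishes on the curve $\alpha=\alpha_*(\xi)$. For $\xi\ne0$, the last two terms of (3.4) still force linear convergence.

**Theorem 2.** *Let (1.1) be consistent, let $0<|\xi|<1$, and let $\alpha=\alpha_*(\xi)$. There is $c_\xi\in(0,1)$, depending only on $\xi$, such that for every partition, every $x^1$ and all $k\ge1$,*

$$\mathbb E\,d(x^{k+1})^2\le4\big(1-c_\xi/\kappa^2\big)^{\lfloor(k-1)/2\rfloor}d(x^1)^2.$$

*Proof.* We use Case I, where now $c=0$ and $a>0$. All implied constants depend only on $\xi$. Fix $k$, and put

$$p=P_S(u^k),\qquad W=W_k=\Phi_k(p),\qquad \Delta=\Phi_k(p)-\Phi_{k+2}(p),\qquad g=g^{k+1}.$$

By (3.4), $0\le\Delta\le W$ and $\sigma_{k+1}(p)=O(\Delta)$. For the same reason, $v^k+\omega g$ and $v^{k+1}+\omega g^{k+2}$ are $O(\sqrt\Delta)$. Since $v^{k+1}-v^k=-(1-\theta)(v^k+\omega g)$, both $v^k$ and $v^{k+1}$ equal $-\omega g+O(\sqrt\Delta)$. Consequently,

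$$g^{k+2}=g+O(\sqrt\Delta),\qquad x^{k+2}-x^{k+1}=(1+\theta)v^{k+1}-\theta v^k=-\omega g+O(\sqrt\Delta).$$

As $\|g\|\le\|x^{k+1}-p\|=O(\sqrt W)$, substitution gives

$$0\le\sigma_{k+2}(p)=\sigma_{k+1}(p)-\omega\|g\|^2+O(\sqrt{W\Delta}).$$

Thus $\|g\|^2=O(\sqrt{W\Delta})$. On the other hand, (3.1) and $\|g\|\le d(x^{k+1})$ give

$$W=O\big(d(x^{k+1})^2+\|v^k\|^2\big)=O\big(d(x^{k+1})^2+\Delta\big).$$

Lemma 2 and the Cauchy–Schwarz inequality now yield

$$\mathbb EW=O\big(\kappa\,\mathbb E\|g\|^2+\mathbb E\Delta\big)=O\big(\kappa\sqrt{\mathbb EW\,\mathbb E\Delta}\big).$$

Hence $\mathbb E\Delta\ge c_\xi\kappa^{-2}\mathbb EW_k$. Since $W_{k+2}\le W_k-\Delta$, the expected energy contracts by $1-c_\xi/\kappa^2$ every two steps. It never increases, by (3.3). The claim follows from (3.7), (3.8) and $W_1=d(x^2)^2$. ∎

## 4. Worst-case examples

### 4.1. Single-row blocks

**Theorem 3.** *Let $A=\begin{bmatrix}I_n\\-I_n\end{bmatrix}$ and $b=0$, with single-row blocks, so that $L=1$ and $\kappa=2n$. Let $x^1=e_1$, and fix $-1<\xi<1$ and $\alpha>0$. Then*

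$$\mathbb E\,d(x^{k+1})^2\ge(1-1/\kappa)^k\quad\text{for all }k\ge1.\tag{4.1}$$

*Moreover, as $\kappa\to\infty$,*

$$\lim_{k\to\infty}\big(\mathbb E\,d(x^k)^2\big)^{1/k}=1-\frac{\omega(2-\omega)}{\kappa}+O(\kappa^{-2}).\tag{4.2}$$

*In particular, if $\alpha>2(1+\xi)$ and $n$ is large, then $\mathbb E\,d(x^k)^2\to\infty$.*

*Proof.* Here $S=\{0\}$. The iterate stays at $e_1$ until the first row is drawn, which proves (4.1).

Only the first coordinate moves, so we regard all iterates as scalars. Given the past, $g^{k+1}$ equals $x^{k+1}=u^k-\mu v^k$ with probability $1/\kappa$, and zero otherwise. By (3.1), the expectation of $((u^k)^2,u^kv^k,(v^k)^2)^T$ is multiplied at each step by a matrix

$$T=(1-1/\kappa)T_0+T_1/\kappa.$$

Here $T_0=\operatorname{diag}(1,\theta,\theta^2)$, and $T_1$ is independent of $\kappa$ with $(T_1)_{11}=(1-\omega)^2$.

The eigenvalue $1$ of $T_0$ is simple and strictly dominant. For large $\kappa$, the matrix $T$ therefore has a simple dominant eigenvalue $1+((1-\omega)^2-1)/\kappa+O(\kappa^{-2})$, whose spectral projector tends to $\operatorname{diag}(1,0,0)$. The initial moment vector tends to $(1,0,0)^T$, and $\mathbb E(x^{k+1})^2$ is obtained by applying the row vector $(1,-2\mu,\mu^2)$. The coefficient of the dominant mode thus tends to $1$, which proves (4.2). ∎

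**Remark 2** (the choice of $\xi$)**.** Theorems 1 and 3 have three consequences.

1. For $\delta_U=0$, $-1<\xi\le0$ and $\alpha<2(1+\xi)$, the worst-case factor is $1-\omega(2-\omega)/\kappa+O(\kappa^{-3/2})$. Since (4.2) holds for positive $\xi$ too, the unique first-order optimal choice in $(-1,1)$ for a given $\alpha\le1$ is $\xi=\alpha-1$.
2. For $\delta=1$, we have $c=\alpha(2-\alpha)$ and $\partial c/\partial\xi=2\alpha(\alpha-1)$ at $\xi=0$. Let $\alpha\in(0,2)$ with $\alpha\ne1$. For arbitrary partitions and large $\kappa$, a small $\xi$ with the sign of $\alpha-1$ then gives a strictly better worst-case factor than RMR with the same $\alpha$.
3. By (4.1), no pair $(\alpha,\xi)$ has a worst-case factor below $1-1/\kappa$. RMR attains this factor with $\alpha=1$.

### 4.2. General blocks

We first show that one block can reproduce a prescribed list of directions.

**Lemma 5.** *Let $x^k$, $k\in I$, be finitely many linearly independent vectors. Let $g^k\ne0$ satisfy $\langle g^k,x^k\rangle=\|g^k\|^2$. Suppose that there are numbers $F_k>0$ with*

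$$F_k\frac{\langle g^k,x^l\rangle}{\|g^k\|^2}<F_l\qquad(k\ne l).\tag{4.3}$$

*Then there is a block $Mx\le0$, with $|I|+1$ nonzero rows, whose direction (2.2) at $tx^k$ is $tg^k$ for all $k\in I$ and $t>0$.*

*Proof.* Put $h_k=g^k/\|g^k\|^2$. Choose $m_*$ with $\langle m_*,x^k\rangle=F_k$ for all $k$. By (4.3), there is $\gamma>1$ with $\gamma F_k\langle h_k,x^l\rangle\le F_l$ whenever $k\ne l$. Let the rows of $M$ be $m_*$ and

$$m_k=\frac{\gamma F_kh_k-m_*}{\sqrt{\gamma-1}},\qquad k\in I.$$

Then $\langle m_k,x^l\rangle\le0$ for $l\ne k$, and $\langle m_k,x^k\rangle=\sqrt{\gamma-1}\,F_k$. It follows that

$$\|(Mx^k)^+\|^2=\gamma F_k^2,\qquad M^T(Mx^k)^+=\gamma F_k^2h_k.$$

The direction at $x^k$ is therefore $h_k/\|h_k\|^2=g^k$. Positive homogeneity gives the statement for all $t>0$. ∎

Our orbit will be a tent-shaped profile that moves through the coordinates and grows by a factor $R$ at each step. For an integer $w\ge1$, a real $R\ge1$ and $t,\ell\in\mathbb Z$, define

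$$Z(t)=(w-|t|)^+,\qquad X_R(t)=\frac{1+\theta}{R}Z(t-1)-\frac{\theta}{R^2}Z(t-2),\qquad H_R=\frac{X_R-Z}{\alpha},$$

$$P_R(\ell)=\sum_tH_R(t)X_R(t+\ell),\qquad Q_R=\sum_tH_R(t)^2.$$

The sequences $X_R$ and $H_R$ are supported in $[-w+2,w+1]$ and $[-w+1,w+1]$, respectively. Hence $P_R(\ell)=0$ for $|\ell|>2w$. We omit the subscript when $R=1$.

**Lemma 6.** *Let $-1<\xi<1$ and $\alpha>\alpha_*(\xi)$. There are $w$ and $\eta>0$ such that $P(0)>Q>0$ and*

$$\nu(\ell):=1+\frac{P(\ell)-P(0)}{Q}\le e^{-\omega\ell}-\eta\qquad\text{for all integers }\ell\ne0.\tag{4.4}$$

*Proof.* Implied constants depend only on $\alpha$ and $\xi$. The sequence $D(t)=Z(t)-Z(t-1)$ consists of $w$ entries $1$ followed by $w$ entries $-1$. Its autocorrelation is

$$C(\ell)=\sum_tD(t)D(t+\ell)=\begin{cases}2w-3|\ell|,&|\ell|\le w,\\-(2w-|\ell|)^+,&|\ell|\ge w.\end{cases}$$

We have $\alpha H(t)=\theta D(t-1)-D(t)$ and $X(t)=Z(t-1)+\theta D(t-1)$. Also, $\sum_tD(t)Z(t)=w=-\sum_tD(t)Z(t-1)$. These identities give

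$$\alpha^2Q=2w(1-\theta)^2+6\theta,\qquad \alpha P(0)=w(1-\theta+2\theta^2)+3\theta.$$

Consequently,

$$Q=\frac{2w}{\omega^2}+O(1),\qquad \lim_{w\to\infty}\frac{P(0)}{Q}=\frac{\alpha}{\alpha_*(\xi)}>1.\tag{4.5}$$

In the same way,

$$\alpha\big(P(\ell+1)-P(\ell)\big)=\theta(1+\theta)C(\ell+1)-(1+\theta+\theta^2)C(\ell)+\theta C(\ell-1).$$

The coefficients on the right sum to $\theta-1$, and consecutive values of $C$ differ by at most $3$. Thus, uniformly in $\ell$,

$$P(\ell+1)-P(\ell)=-C(\ell)/\omega+O(1).\tag{4.6}$$

Choose an integer $\ell_0\ge10/\omega$. We check four ranges of $\ell$, for $w$ large.

*(i) $0<|\ell|\le\ell_0$.* By (4.5) and (4.6), $\nu(\ell)\to1-\omega\ell<e^{-\omega\ell}$ as $w\to\infty$.

*(ii) $\ell<-\ell_0$.* Since $|C|\le2w$, we have $\nu(\ell)\le1+2\omega|\ell|\le e^{\omega|\ell|}-1$.

*(iii) $\ell_0<\ell\le w$.* Here $\sum_{i=0}^{\ell-1}C(i)\ge w\ell/2$, so $\nu(\ell)\le1-\omega\ell/5\le-1$.

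*(iv) $\ell>w$.* The increments (4.6) are nonnegative from index $w$ to index $2w-O(1)$. Only $O(1)$ further increments, each of size $O(1)$, occur before $P$ vanishes. Hence $P(\ell)$ is bounded above by a constant, and $\nu(\ell)\le1-P(0)/Q+O(1/w)$. By (4.5), this is below a fixed negative number.

Each range has a uniform positive gap in (4.4). ∎

**Theorem 4.** *Let $-1<\xi<1$ and $\alpha>\alpha_*(\xi)$. There are a system $Ax\le0$ with $m>n$, a partition into three blocks, and a point $x^1$ for which $\mathbb E\,d(x^k)^2$ grows exponentially.*

*Proof.* Fix $w$ and $\eta$ as in Lemma 6.

*Step 1: the growth factor.* For $R>1$, put

$$\chi=\frac{1+\theta}{R}-\frac{\theta}{R^2},\qquad \epsilon=\frac{1-\chi}{\alpha}=\frac{(R-1)(R-\theta)}{\alpha R^2}>0.$$

For $R$ close to $1$, both $\chi$ and $P_R(0)-Q_R$ are positive. We can therefore define $\zeta>0$ by $\zeta^2\epsilon(\chi+\epsilon)=P_R(0)-Q_R$. Set

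$$\nu_R(\ell)=\frac{P_R(\ell)-\zeta^2\epsilon\chi}{Q_R+\zeta^2\epsilon^2},$$

so that $\nu_R(0)=1$. As $R\downarrow1$, we have $\zeta^2\epsilon\chi\to P(0)-Q$ and $\zeta^2\epsilon^2\to0$. The supports of the $P_R$ lie in a fixed finite set, so $\nu_R\to\nu$ uniformly on $\mathbb Z$. By (4.4), we may fix $R>1$ with

$$\nu_R(\ell)<e^{-\omega\ell}\qquad(\ell\ne0).\tag{4.7}$$

Then choose an integer $N\ge4w$ so large that

$$R^{2N}\ge32N^{2w}.\tag{4.8}$$

*Step 2: the orbit.* For a finitely supported sequence $J$ and $k\in\mathbb Z$, let $J^{[k]}\in\mathbb R^N$ have entries $J^{[k]}_j=\sum_{i\in\mathbb Z}J(k-j+iN)$. Define vectors in $\mathbb R^{N+1}$ by

$$\hat z^k=R^k\big(Z^{[k]},\zeta\big),\qquad \hat x^k=R^k\big(X_R^{[k]},\zeta\chi\big),\qquad \hat g^k=R^k\big(H_R^{[k]},-\zeta\epsilon\big).$$

By construction,

$$\hat z^k=\hat x^k-\alpha\hat g^k,\qquad \hat x^{k+1}=(1+\theta)\hat z^k-\theta\hat z^{k-1}.\tag{4.9}$$

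Increasing $k$ by $N$ multiplies all three vectors by $R^N$.

*Step 3: two blocks generate the orbit.* Let $I_1=\{1,\dots,N-2w\}$ and $I_2=\{N-2w+1,\dots,N\}$. If $k$ and $l$ lie in the same set, then $|l-k|<N-2w$. Only the term $i=0$ can then contribute to

$$\big\langle H_R^{[k]},X_R^{[l]}\big\rangle=\sum_iP_R(l-k+iN).$$

Also $\|H_R^{[k]}\|^2=Q_R$. Therefore

$$\frac{\langle\hat g^k,\hat x^l\rangle}{\|\hat g^k\|^2}=R^{l-k}\nu_R(l-k).$$

This equals $1$ for $l=k$. For $l\ne k$, inequality (4.7) gives (4.3) with $F_k=(Re^{-\omega})^k$.

Within each set, the vectors $\hat x^k$ are linearly independent. Indeed, distinct translates of the nonzero, finitely supported sequence $X_R$ are independent. The at most $N-2w$ consecutive translates involved are supported in fewer than $N$ consecutive integers, so reduction modulo $N$ preserves independence.

Lemma 5 now gives blocks $M_1$ and $M_2$. The direction of $M_j$ at $\hat x^k$ is $\hat g^k$ whenever $k$ is congruent modulo $N$ to an element of $I_j$.

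*Step 4: entering the orbit.* Add one coordinate, on which $M_1$ and $M_2$ vanish. Let the third block be the single row

$$a_3=\big((\hat z^1-\hat z^2)/\alpha,\ 1\big),$$

and choose $\tau\in\mathbb R$ with $\langle a_3,(\hat z^1,\tau)\rangle=\|a_3\|^2$. The resulting system $Ax\le0$ has $N+3$ rows and $N+2$ columns, and $0$ is feasible. Rescale the blocks so that $\pi_1=1-2/N$ and $\pi_2=\pi_3=1/N$. This does not change their directions.

Start at $x^1=(\hat x^1,\tau)$, and consider the following schedule. Draw block $1$ at step $1$ and block $3$ at step $2$. At each step $k\ge3$, draw the block $j$ for which $I_j$ contains $k$ modulo $N$.

Under this schedule, $x^2=z^1=(\hat z^1,\tau)$, $g^2=a_3$, and $z^2=(\hat z^2,\tau-\alpha)$. By (4.9) and induction, the first $N+1$ coordinates of $x^k$ equal $\hat x^k$ for all $k\ge3$. Lemma 2 gives

$$d(x^k)\ge\|\hat g^k\|=R^k\|\hat g^0\|\qquad(k\ge3).$$

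*Step 5: the expectation.* Since $(1-2/N)^N\ge1/16$, the first $jN$ draws follow the schedule with probability at least $N^{-1}(16N^{2w})^{-j}$. For $k\ge3$ and $j=\lceil k/N\rceil$, inequality (4.8) yields

$$\mathbb E\,d(x^k)^2\ge\frac{R^{2(j-1)N}\|\hat g^0\|^2}{N(16N^{2w})^j}\ge\frac{\|\hat g^0\|^2}{NR^{2N}}\,2^{k/N}.\qquad∎$$

**Corollary 1.** *Let $\alpha>0$ and $-1<\xi\le1$. GRMR satisfies $\mathbb E\,d(x^k)^2\to0$ for every consistent system, partition and starting point if and only if one of the following holds:*

- *$0<|\xi|<1$ and $\alpha\le\alpha_*(\xi)$;*
- *$\xi\in\{0,1\}$ and $\alpha<2$.*

*In both cases the convergence is linear.*

*Proof.* For $0<|\xi|<1$, combine Theorems 1, 2 and 4. For $\xi=0$, the method is RMR. For $\xi=1$, we have $x^{k+1}=z^{k-1}$, so the even and odd iterates each follow RMR. By Lemma 2, RMR contracts $\mathbb E\,d^2$ by $1-\alpha(2-\alpha)/\kappa$ when $\alpha<2$. On the one-block scalar system $x\le0$, $-x\le0$, it is the map $x\mapsto(1-\alpha)x$, whose nonzero orbits do not tend to zero when $\alpha\ge2$. ∎

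**Remark 3.** These results classify three parameter pairs used in the experiments of [7].

- The pair $(\alpha,\xi)=(1.05,-0.2)$ converges for every consistent system and partition, since $\alpha_*(-0.2)=16/11$.
- The pair $(0.95,-0.4)$, favored by their Table 8, diverges in mean square on some system, since $\alpha_*(-0.4)=18/23$. By Theorem 1, it converges whenever $\delta_U\le1/2$.
- The pair $(0.95,-0.6)$, for which that table reports failures, exceeds even the single-row threshold $0.8$.

## 5. Conclusions

For $-1<\xi\le1$, we have determined exactly which step sizes make GRMR converge in mean square on all consistent systems and partitions. For single-row blocks and $-1<\xi\le0$, we have also found the sharp threshold $2(1+\xi)$ and the leading term of the worst-case rate. For such blocks and $\alpha\le1$, this identifies the first-order optimal $\xi$.

Several questions remain open. For $\xi\ne0$, we have not shown that the constant $c$ is sharp when $\delta>0$, or that the threshold is sharp when $0<\delta_U<1$. For single rows, we have not settled the threshold for $0<\xi<1$, or the boundary case $\alpha=2(1+\xi)$ with $\xi<0$. Finally, Theorem 4 concerns second moments and does not decide almost sure convergence above $\alpha_*(\xi)$.
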